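# A Converse of the Shadow Theorem: Oscillation and Chaos in the Generalized Mean-Shift Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean shift with a non-increasing radial kernel climbs a "shadow" density. A converse is proved in dimension two and higher, for even kernels that are bounded, continuous almost everywhere, and of finite first moment. If such a kernel is not elliptically symmetric, there is a smooth density on whose large samples the trajectories of a positive fraction of the data points never converge. From dimension three on, every such non-elliptical kernel is also chaotic on a suitable density. Products of one-variable kernels of bounded support can imitate any vector field. For the maximum-entropy form of the process, run with a high power of a smooth, positive, decreasing radial kernel, only the Gaussian is free of lasting oscillation.

## 1 Introduction

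An iterative clustering procedure is usually trusted because it optimizes something. Mean shift was introduced by Fukunaga and Hostetler [9] as a rule of local averaging. Cheng [4, 5] extended the rule to general radial kernels and found what it optimizes: each step points up the gradient of a density estimate made with a second kernel, the *shadow*. He also showed that only the Gaussian kernel makes the step itself a gradient, and he placed maximum-entropy clustering [16] and k-means in the same family of processes.

This leaves a basic question. Is radial symmetry only a convenience of the proof, or is it the reason that the process settles? The question is a practical one. A square window already appears in the Hough transform example of [4], trackers use rectangles [2], and image segmentation uses products of a spatial and a range kernel [6].

Later convergence theory [7, 11, 18] keeps the radial form. The extensions to general distances [15] and to product spaces [19] derive a modified update from an objective, so they do not cover the plain weighted mean. Franz et al. [8] observe that mean-shift fields of non-Gaussian kernels have nonzero curl. Curl does not decide the question, since radial kernels can have it and still settle. We know of no earlier theorem that derives the shape of the kernel from convergence.

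In this paper, we prove such a theorem for the even kernels defined in Section 2. In dimension $d\ge2$, every kernel that is not radial in some linear coordinates fails to converge, on an open set of starting points and on all large samples from some smooth density. For $d\ge3$, every such kernel can follow a Lorenz attractor; here we rely on the computer-assisted theorem of [3]. Square windows can follow any flow. We also prove a dynamical counterpart of Cheng's characterization of the Gaussian, for competing centers and high powers of smooth, positive, decreasing radial kernels.

These are worst-case results. The densities are constructed for the purpose, the persistent steps may be small, and the sample size is not estimated.

The main observation is that on nearly uniform data the shift is linear in a perturbation of the density, and this perturbation may have either sign. The possible motions therefore form a vector space. The linear constraints on their Taylor coefficients correspond to polynomial vector fields that preserve the Fourier transform of the kernel. The strategy of producing dynamics by prescribing Taylor coefficients is borrowed from Poláčik's work on parabolic equations [14], and the scaling that leads to the Lorenz attractor from [17].

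Section 2 defines the process and recalls the positive result. Section 3 studies nearly uniform data. Section 4 proves the converse and the results on chaos. Section 5 treats competing centers and gives examples.

## 2 The Mean-Shift Process

Throughout, $d\ge2$. A *kernel* is a bounded Borel function $K\ge0$ on $\mathbb R^d$ that is even, is continuous at almost every point, and satisfies
$$0<\int(1+|v|)K(v)\,dv<\infty .$$
We normalize it by $\int K=1$. It is *elliptical* if $K(v)=k(v^TAv)$ almost everywhere, for some function $k$ and some positive definite matrix $A$.

The *data* are a probability measure $\mu$ of compact support, such as a finite weighted set or a density. They stay fixed during the process, which is the iteration of
$$m(x)=\frac{\int K(s-x)\,s\,d\mu(s)}{\int K(s-x)\,d\mu(s)}. \tag{1}$$
We put $m(x)=x$ if the denominator vanishes. When $s_1,s_2,\dots$ are drawn independently from a density, $m_n$ denotes the map (1) for the unweighted sample $s_1,\dots,s_n$. A linear change of coordinates, applied to both kernel and data, conjugates the process.

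The following result is known [4, 6, 7, 18]. We include its proof for comparison.

**Theorem 1.** If $K(v)=k(v^TAv)$ everywhere, with $A$ positive definite and $k$ non-increasing, then the steps of every trajectory tend to zero, on all data.

*Proof.* We may take $A=I$. The shadow profile $k_1(r)=\int_r^\infty k$ is finite and convex. Put $q(x)=\int k_1(|s-x|^2)\,d\mu$, and let $p(x)$ be the denominator in (1). Convexity gives
$$q(m(x))-q(x)\ge\int K(s-x)\big(|s-x|^2-|s-m(x)|^2\big)d\mu=p(x)\,|m(x)-x|^2 .$$
After one nonzero step, $q$ stays above some $2\theta>0$. Since $k$ is bounded below on the set where $k_1>\theta$, we have $k_1\le\theta+Ck$ for a constant $C$. Hence $p\ge\theta/C$ from then on. As $q$ is bounded, the squared steps are summable. □

Convergence of the positions themselves is known for the flat radial kernel and the usual smooth ones [11, 18]. The failure that we shall find is of the following strong kind. A *trap* for a map $m$ is a compact set $R$ with nonempty interior such that
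$$m(R)\subset R,\qquad \inf_{x\in R}|m(x)-x|>0 .$$
No trajectory that enters a trap converges. Under the assumptions of Theorem 1 there are no traps.

## 3 Nearly Uniform Data

Define
$$\kappa(\xi)=\int K(v)\cos(\xi\cdot v)\,dv,\qquad u(\xi)=-\nabla\kappa(\xi)=\int vK(v)\sin(\xi\cdot v)\,dv .$$
The function $\kappa$ is $C^1$, equals 1 at the origin, is less than 1 elsewhere, and tends to zero at infinity. So the sets $\{\kappa\ge c\}$, $0<c<1$, are compact and shrink to the origin as $c\to1$.

Let $V_{\rm odd}$ and $V_{\rm even}$ be the spaces of finite linear combinations of the vector fields
$$x\mapsto u(\xi)\sin(\xi\cdot x)\qquad\text{and}\qquad x\mapsto u(\xi)\cos(\xi\cdot x),\qquad \xi\in\mathbb R^d,$$
respectively. Let $V$ be their sum. Our first lemma says that mean shift can perform Euler's method for any field in $V$.

**Lemma 1.** Let $F\in V$, let $B$ be a closed ball, and let $\eta>0$. For every sufficiently small $\epsilon>0$ there is a smooth density $\rho$ of compact support, positive on $B$, for which
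$$m(x)=x+\epsilon\big(F(x)+e(x)\big),\qquad \|e\|_{C^1(B)}<\eta. \tag{2}$$
Almost surely, for all large $n$, the map $m_n$ has the form (2) with $\sup_B|e|<\eta$. If $K$ is $C^1$, the $C^1$ bound holds for $m_n$ as well.

*Proof.* Since $K$ is even, the map
$$h\mapsto\int vK(v)h(x+v)\,dv$$
sends constants to zero, $-\cos(\xi\cdot s)$ to $u(\xi)\sin(\xi\cdot x)$, and $\sin(\xi\cdot s)$ to $u(\xi)\cos(\xi\cdot x)$. So $F$ is the image of a finite trigonometric sum $h$. For small $\epsilon$ the function $1+\epsilon h$ is positive. Using it in (1) gives
$$m(x)-x=\frac{\epsilon F(x)}{1+\epsilon\int K(v)h(x+v)\,dv}.$$
This is (2) with $\|e\|_{C^1(B)}=O(\epsilon)$.

Fix $\epsilon$ so that this error is less than $\eta$. Multiply $1+\epsilon h$ by $\chi(s/b)$, where $\chi\ge0$ is smooth, has compact support, and equals 1 near the origin. As $b\to\infty$, the numerator and denominator converge in $C^1(B)$ by dominated convergence, the derivatives falling on the density. Take $b$ large and normalize to obtain $\rho$.

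For samples, let $\omega_{x,r}(s)$ be the oscillation of $K(s-x')$ over $|x'-x|<r$. It is bounded and tends to zero for almost every $s$ as $r\to0$. Hence $\int\omega_{x,r}\,\rho\to0$. Cover $B$ by finitely many balls on which this integral is small. Apply the strong law of large numbers to their oscillations and to the integrands of (1) at their centers. It follows that the numerator and denominator of $m_n$ converge uniformly on $B$, almost surely. The limiting denominator is positive, so $m_n\to m$ uniformly. If $K$ is $C^1$, the same argument applies to the derivatives. □

We must now find out which fields lie in $V$. Say that a polynomial vector field $Y$ *preserves* $\kappa$ if $Y\cdot\nabla\kappa\equiv0$. Let $F$ be the sine or the cosine field of frequency $\xi$, and let $\gamma$ be a multi-index of odd or even order, respectively. Then
$$\partial^\gamma F_i(0)=(-1)^{\lfloor|\gamma|/2\rfloor}\,u_i(\xi)\,\xi^\gamma. \tag{3}$$

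**Lemma 2.** Take finitely many pairs $(i,\gamma)$, with all $|\gamma|$ odd or all $|\gamma|$ even. Suppose that no nonzero field $\sum c_{i\gamma}\xi^\gamma e_i$ formed from these pairs preserves $\kappa$. Then the derivatives $\partial^\gamma F_i(0)$ can be prescribed arbitrarily by a field $F$ in $V_{\rm odd}$ or $V_{\rm even}$, respectively.

*Proof.* Otherwise a nontrivial linear combination of these derivatives vanishes on all the spanning fields. By (3), it yields a field that preserves $\kappa$. □

Lemma 2 holds in any basis, provided that $\xi$ is written in the dual basis.

**Lemma 3.**

(a) If $Y$ preserves $\kappa$, then $Y(0)=0$, and $\operatorname{div}Y$ is not the sum of a constant and a nonzero positive semidefinite quadratic form.

(b) There are linear coordinates in which every matrix $A$ such that $A\xi$ preserves $\kappa$ is skew-symmetric.

(c) Suppose that $K$ is not elliptical. In the coordinates of (b) there is a skew-symmetric matrix $\Omega\ne0$ such that every matrix whose skew part is a multiple of $\Omega$ equals $DF(0)$ for some $F\in V_{\rm odd}$.

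*Proof.* (a) The local flow of $Y$ leaves $\kappa$ constant, and $\kappa=1$ only at the origin. So $Y(0)=0$.

For $0<c<1$, the function $\chi_c=(\kappa-c)_+^2$ is $C^1$, has compact support, and satisfies $Y\cdot\nabla\chi_c=0$. Hence $\int\chi_c\operatorname{div}Y=0$. If $\operatorname{div}Y=b+Q$ with $Q$ as described, then
$$-b=\int\chi_cQ\Big/\int\chi_c\qquad\text{for every }c .$$
The right side is positive and tends to zero as $c\to1$, a contradiction.

(b) Choose coordinates in which $\Sigma=\int_{\{\kappa>1/2\}}\xi\xi^Td\xi$ is a multiple of $I$. If $A\xi$ preserves $\kappa$, then $e^{tA}$ maps the bounded open set $\{\kappa>1/2\}$ onto itself. So it has determinant 1 and satisfies $e^{tA}\Sigma e^{tA^T}=\Sigma$. Thus it is orthogonal for all $t$.

(c) The Jacobians $DF(0)$, $F\in V_{\rm odd}$, form the span $L$ of the matrices $u(\xi)\xi^T$. For the trace inner product, $A\in L^\perp$ exactly when $u(\xi)\cdot A\xi\equiv0$, that is, when $A\xi$ preserves $\kappa$. By (b), $L$ contains all symmetric matrices.

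If $L$ contained nothing else, every skew matrix would preserve $\kappa$. Then $\kappa$ would be radial, and by uniqueness of Fourier transforms so would $K$, almost everywhere. Hence $L$ contains a skew matrix $\Omega\ne0$. □

After a further orthogonal change of coordinates and a rescaling of $\Omega$, we may assume that
$$\Omega=J\oplus\Omega',\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}, \tag{4}$$
where $\Omega'$ is skew and acts on the last $d-2$ coordinates.

## 4 Convergence

We can now prove the converse of Theorem 1. It assumes neither smoothness nor monotonicity of the kernel.

**Theorem 2.** Let $K$ be a kernel that is not elliptical. There are a smooth density $\rho$ of compact support and a set $R$ with $\int_R\rho>0$ such that, almost surely, $R$ is a trap for $m_n$ for all large $n$. In particular, the fraction of data points whose trajectories do not converge has lower limit at least $\int_R\rho$.

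*Proof.* We first find a field in $V$ with an attracting periodic orbit. Use the coordinates (4), and let $P$ be the orthogonal projection onto the first two of them. By Lemma 3(c), the matrix
$$N=\Omega-(I-P)=J\oplus(\Omega'-I)$$
is the Jacobian at the origin of a field in $V_{\rm odd}$. It has eigenvalues $\pm i$, and all its other eigenvalues have real part $-1$.

An odd field has no quadratic terms. If its Jacobian is $N$, its first Lyapunov coefficient is therefore a positive multiple of
$$\ell(F)=\big(\partial_1^3F_1+\partial_1\partial_2^2F_1+\partial_1^2\partial_2F_2+\partial_2^3F_2\big)(0);$$
see [10, Section 3.4]. By (3), the sine field of frequency $\xi$ has $\ell=-|P\xi|^2\,u(\xi)\cdot P\xi$.

Suppose that $\ell(F)=0$ whenever $F\in V_{\rm odd}$ and $DF(0)=0$. Then on $V_{\rm odd}$ we have $\ell(F)=\operatorname{tr}(A^TDF(0))$ for some matrix $A$. Hence the field
$$Y(\xi)=|P\xi|^2P\xi+A\xi$$
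preserves $\kappa$. Its divergence is $4|P\xi|^2+\operatorname{tr}A$, contrary to Lemma 3(a).

So $\ell$ can be changed at will without changing the Jacobian. Choose $F^0,F^1\in V_{\rm odd}$ with
$$DF^0(0)=N,\qquad \ell(F^0)<0,\qquad DF^1(0)=I .$$
In the family $F^0+\tau F^1$, the eigenvalues $\tau\pm i$ cross the imaginary axis transversally, the other eigenvalues are stable, and the first Lyapunov coefficient is negative. By the Andronov–Hopf theorem [10, 13], for small $\tau>0$ the field $F=F^0+\tau F^1$ has an exponentially attracting periodic orbit $\Gamma$.

Next we build the trap. Let $\Phi_t$ be the flow of $F$. Choose $t_0$ so that $\Phi_{t_0}$ at least halves the distance to $\Gamma$ in a neighborhood of $\Gamma$. There the function
$$\psi(x)=\int_0^{t_0}\operatorname{dist}(\Phi_tx,\Gamma)^2\,dt$$
is smooth, vanishes only on $\Gamma$, and satisfies $\nabla\psi\cdot F\le-\frac34\operatorname{dist}(x,\Gamma)^2$. For small $c>0$, the set $R=\{\psi\le c\}$ is a compact neighborhood of $\Gamma$ on which $F\neq0$.

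Choose $\eta>0$ so small that $|F|\ge2\eta$ on $R$, and that $\nabla\psi\cdot(F+e)$ is uniformly negative for $c/2\le\psi\le c$ and $|e|\le\eta$. For all small $\epsilon$ we then have
$$x+\epsilon(F(x)+e)\in R\qquad\text{whenever }x\in R,\ |e|\le\eta .$$
This follows from Taylor's formula where $\psi\ge c/2$, and from uniform continuity where $\psi<c/2$. Each such step has length at least $\epsilon\eta$.

Lemma 1, applied on a ball containing $R$, gives the density. The last assertion follows from the strong law of large numbers. □

Theorems 1 and 2 classify the kernels that are non-increasing along rays. Either such a kernel agrees almost everywhere with one covered by Theorem 1, or it has a trap on large random samples.

In the second case the shadow cannot be replaced by some other objective. If $K$ is continuous, no continuous function increases at every step in $R$, as one sees at its maximum point. If $K$ is the indicator of a window, then $m_n$ takes finitely many values on $R$, and every trajectory in $R$ ends in a cycle of period greater than one.

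In higher dimensions the motion can be chaotic. We use the Shimizu–Morioka system
$$\dot X=Y,\qquad \dot Y=X-\lambda Y-XZ,\qquad \dot Z=-\alpha Z+X^2. \tag{5}$$
Capiński, Turaev and Zgliczyński [3] proved that (5) has a Lorenz attractor for an open set of parameters $(\alpha,\lambda)$. We need the following standard properties of such an attractor, which persist under $C^1$-small perturbations of the field [1]. There is a compact attracting set whose tangent bundle has an invariant splitting $E^s\oplus E^c$, with $\dim E^c=2$. The bundle $E^s$ is uniformly contracted and is dominated by $E^c$. Area in $E^c$ is uniformly expanded.

**Theorem 3.** Let $d\ge3$, and let $K$ be a kernel that is not elliptical. Then $V$ contains a field with a Lorenz attractor. There are a smooth density of compact support and a nonempty open set of starting points $x$ for which
$$\liminf_{j\to\infty}\frac1j\log\|Dm^j(x)\|>0. \tag{6}$$
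If $K$ is $C^1$, then almost surely the same holds for $m_n$, for all large $n$.

*Proof.* Fix $(\alpha,\lambda)$ for which (5) has a Lorenz attractor. We show that (5) is a scaling limit of fields in $V$.

*Linear terms.* Use the coordinates (4), split as $\mathbb R^3\oplus\mathbb R^{d-3}$. Let $\Omega_{12}$ and $\Omega_{22}$ be the upper right and lower right blocks of $\Omega$. Put
$$N_\tau=\begin{pmatrix}n_\tau&-\Omega_{12}\\0&-\frac12\Omega_{22}-I\end{pmatrix},\qquad
n_\tau=\begin{pmatrix}0&1+\tau^4&0\\ \tau^4&-\lambda\tau^2&0\\0&0&-\alpha\tau^2\end{pmatrix}.$$
The skew part of $N_\tau$ is $-\frac12\Omega$. By Lemma 3(c), there are fields $F^\tau\in V_{\rm odd}$, polynomial in $\tau$, with $DF^\tau(0)=N_\tau$.

Keep the first three basis vectors, and replace the others by a basis of the stable subspace of $N_0$. The upper left block of $N_\tau$ is still $n_\tau$ and the lower left block is still zero. The upper right block is now $O(\tau^2)$.

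*Quadratic terms.* In this basis we claim that some $H\in V_{\rm even}$ satisfies
$$H(0)=0,\qquad \partial_1^2H_2(0)=0,\qquad \partial_1\partial_3H_2(0)=-1,\qquad \partial_1^2H_3(0)=2. \tag{7}$$
By Lemma 2, it is enough to exclude a nonzero field that preserves $\kappa$ and has the form
$$c+\xi_1A\xi,\qquad A\xi=(a_1\xi_1+a_2\xi_3)e_2+a_3\xi_1e_3 ,$$
with $c$ a constant vector. Lemma 3(a) gives $c=0$. Then $A\xi\cdot\nabla\kappa=0$ for $\xi_1\ne0$, and by continuity everywhere. By Lemma 3(b), $A$ is similar to a skew matrix. It is also nilpotent, so $A=0$. This proves the claim.

*Scaling.* The field $F=F^\tau+H$ vanishes at the origin, has Jacobian $N_\tau$ there, and has the quadratic terms of $H$. The center manifold theorem with a parameter [13, Chapter 5] gives a locally invariant, exponentially attracting graph over $x\in\mathbb R^3$, of any prescribed finite smoothness. For each small $\tau$ the graph is tangent to $\mathbb R^3$ at the origin, because $\mathbb R^3$ is invariant under $N_\tau$. On the graph the equation is
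$$\dot x=n_\tau x+H^{(2)}(x)+O(\tau^2|x|^2+|x|^3),$$
where $H^{(2)}$ is the quadratic part of $(H_1,H_2,H_3)$ restricted to $\mathbb R^3$. The remainder is a sum of monomials $\tau^2x_ix_j$ and $x_ix_jx_l$ with $C^1$ coefficients.

Substitute
$$x_1=\tau^3X,\qquad x_2=\tau^5Y,\qquad x_3=\tau^4Z,$$
and measure time in units of $\tau^{-2}$. The three equations are then divided by $\tau^5$, $\tau^7$ and $\tau^6$. The monomial $x_1^2$ has order $\tau^6$, and $x_1x_3$ has order $\tau^7$. All other nonlinear terms have order at least $\tau^8$. By (7), the rescaled field differs from (5) by $O(\tau)$ in $C^1$ on every bounded set.

For small $\tau>0$, therefore, $F$ has a Lorenz attractor in its center manifold. The normal directions contract at a rate bounded away from zero, while all tangential rates are $O(\tau^2)$. So they can be added to $E^s$, and the stated properties hold in $\mathbb R^d$. Fix such a $\tau$.

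*Passing to mean shift.* Extend the splitting continuously to a small compact neighborhood $R$ of the attracting set. For suitable $R$ and large $t_0$, the time-$t_0$ map of $F$ has three properties:

- it sends $R$ into its interior;
- its derivative sends a closed cone field of planes around $E^c$ into the interior of that field;
- it multiplies the area of every plane in the cone field by more than 2.

These conditions are open in $C^1(R)$. Apply Lemma 1 on a large ball. As $\epsilon,\eta\to0$, the iterate $m^{l}$, with $l=\lfloor t_0/\epsilon\rfloor$, converges to the time-$t_0$ map in $C^1(R)$. This is the convergence of Euler's method for $F$ and for its variational equation.

So for small $\epsilon$ and $\eta$ the map $m^l$ has the same three properties. Then $\|Dm^{jl}(x)\|\ge2^{j/2}$ for all $x\in R$ and all $j$. Since $Dm$ is bounded along these trajectories, (6) follows. The statement on samples follows from the last part of Lemma 1. □

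For the windows most common in image processing, there is no restriction on the motion at all.

**Theorem 4.** Let $K(v)=K_1(v_1)\cdots K_d(v_d)$ be a kernel whose factors are even and have bounded support. Let $G$ be any $C^1$ vector field on $\mathbb R^d$, let $B$ be the closed unit ball, and let $\eta>0$. There is $r>0$ such that, for every sufficiently small $\epsilon>0$, some smooth density of compact support gives
$$r^{-1}m(rx)=x+\epsilon\big(G(x)+e(x)\big),\qquad\|e\|_{C^1(B)}<\eta .$$
Almost surely, for all large $n$, the same holds for $m_n$ with $\sup_B|e|<\eta$.

*Proof.* We have $\kappa(\xi)=\prod\kappa_i(\xi_i)$, where each $\kappa_i$ is a nonzero entire function of exponential type that tends to zero at both ends of the real axis. Each $\kappa_i$ has infinitely many complex zeros. Otherwise Hadamard's theorem would make it a polynomial times an exponential, and such a function cannot decay at both ends.

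If a polynomial field $Y$ preserves $\kappa$, then
$$\sum_iY_i(\xi)\,\kappa_i'(\xi_i)/\kappa_i(\xi_i)=0$$
as a meromorphic identity on $\mathbb C^d$. Taking residues in $\xi_i$ shows that $Y_i$ vanishes on the hyperplane $\xi_i=z$ for every zero $z$ of $\kappa_i$. Hence $Y=0$.

By approximation, we may assume that $G=\sum g_{i\gamma}x^\gamma e_i$ is a polynomial, of degree $l$. Lemma 2, applied to both parities, gives fields $F^{i\gamma}\in V$ whose Taylor polynomials of degree $l$ are $x^\gamma e_i$. For
$$F=\sum g_{i\gamma}\,r^{1-|\gamma|}F^{i\gamma}$$
we have $r^{-1}F(rx)=G(x)+O(r)$ in $C^1(B)$. Fix a small $r$ and apply Lemma 1 on $rB$. □

## 5 Clustering

In the maximum-entropy form of the process [4, 16], several centers $T=(t_1,\dots,t_k)$ share each data point:
$$t_j\leftarrow\frac{\int s\,r_j(s)\,d\mu}{\int r_j(s)\,d\mu},\qquad r_j(s)=\frac{K(s-t_j)^\beta}{\sum_lK(s-t_l)^\beta}. \tag{8}$$
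Cheng [4] noted that, for any strictly decreasing radial kernel, (8) approaches k-means as $\beta\to\infty$. The limit terminates. We show that the processes on the way to it need not settle, unless the kernel is Gaussian.

**Theorem 5.** Let $K(v)=\exp(-f(|v|^2))$, where $f$ is continuous on $[0,\infty)$ and smooth with $f'>0$ on $(0,\infty)$. No integrability is required.

(a) If $f$ is affine, the steps of (8) tend to zero for all $\beta>0$, all $k$ and all data.

(b) If $f$ is not affine, then for every sufficiently large $\beta$ there are a smooth density of compact support and a set $R\subset\mathbb R^{2d}$ with the following property. Almost surely, on all sufficiently large samples, $R$ is a trap for (8) with two centers.

*Proof.* Part (a) is the usual EM argument. Put $b=\beta f'$. By Jensen's inequality, each step increases $\int\log\sum_je^{-b|s-t_j|^2}d\mu$ by at least
$$b\sum_j|t_j^{\rm new}-t_j|^2\int r_j\,d\mu .$$
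After one step the centers lie in the convex hull of the data. There the objective is bounded and the masses $\int r_j\,d\mu$ are bounded below.

For (b), we first construct a finite weighted data set in the plane. All estimates refer to $\beta\to\infty$.

*The data.* Choose $a>0$ with $f''(2a^2)\ne0$. Let $T_0$ consist of $t_1=(-a,0)$ and $t_2=(a,0)$. For $s=(s_1,s_2)$ put
$$\Delta(s)=f(|s-t_1|^2)-f(|s-t_2|^2),\qquad \lambda_j(s)=f'(|s-t_j|^2).$$
At $T_0$ we have $r_2-r_1=\tanh(\beta\Delta/2)$. The data will be symmetric under the reflection $\sigma(s)=(-s_1,s_2)$, and for convenience will have total mass 2. They form three groups.

1. The points $(0,-\sqrt3a)$, $(0,0)$ and $(0,\sqrt3a)$ on the bisector. Their weights are of order $1/\beta$ and are chosen below.
2. A point $s^*=(a',a)$ and its mirror image, each of weight $1/\beta$. Here $a'>0$ is fixed so small that $\lambda_1(s^*)\ne\lambda_2(s^*)$ and $0<\Delta(s^*)<\Delta(t_2)$.
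3. The vertices of a fixed triangle with $t_2$ in its interior, and their mirror images. The triangle is so small that $\Delta>\Delta(s^*)$ at its vertices.

The three weights in the last group are determined by the linear equations
$$\int d\mu=2,\qquad\int s_2\,d\mu=0,\qquad\int s_1\tanh(\beta\Delta/2)\,d\mu=2a .$$
This system tends to the one for the barycentric coordinates of $t_2$. So its solution is positive for large $\beta$. Together with the symmetry, the equations say that $T_0$ is a fixed point of (8), with $\int r_1\,d\mu=\int r_2\,d\mu=1$.

*The Jacobian.* Differentiating (8) at $T_0$ gives
$$A=2\beta\int r_1r_2\,UZ^T\,d\mu,$$
where
$$U=(t_1-s,\ s-t_2),\qquad Z=\big(\lambda_1(t_1-s),\ \lambda_2(s-t_2)\big).$$
The process commutes with the orthogonal involution $(t_1,t_2)\mapsto(\sigma t_2,\sigma t_1)$. So $A$ preserves its odd and even subspaces. The odd subspace $E$ has the orthonormal basis $(0,-1,0,1)/\sqrt2$, $(-1,0,-1,0)/\sqrt2$. In this basis the $E$-block of $UZ^T$ is
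$$\begin{pmatrix}s_2\\a\end{pmatrix}\Big((\lambda_1+\lambda_2)s_2,\ \ (\lambda_1+\lambda_2)a+(\lambda_1-\lambda_2)s_1\Big). \tag{9}$$
It is the same at $s$ and at $\sigma s$. Its off-diagonal entries differ by $s_1s_2(\lambda_1-\lambda_2)$.

Put $\delta=4r_1(s^*)r_2(s^*)$, which is of exact order $e^{-\beta\Delta(s^*)}$. By (9), the second group contributes $\delta(S+gJ)$ to the $E$-block of $A$. Here $S$ is a fixed symmetric matrix and $g\ne0$ is a fixed number. The third group contributes $o(\delta)$ to $A$, because $r_1r_2\le e^{-\beta|\Delta|}$.

At the $i$th bisector point, $U=U_i$ lies in $E$ and $Z=\lambda U_i$, where $\lambda=\lambda_1=\lambda_2$. Put $n_i=U_i/|U_i|$ and $b_i=\lambda|U_i|$. Giving this point the weight $2c_i/(\beta b_i|U_i|)$ makes its contribution $c_in_in_i^T$.

The three vectors $n_i$ are $60^\circ$ apart. So the matrices $n_in_i^T$ form a basis of the symmetric matrices on $E$, and their sum is $\frac32I$. For $|\nu|\le\frac12$, define $c_i$ by
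$$\sum_i c_in_in_i^T=(1+\nu)I-\delta S .$$
Then $c_i=\frac23(1+\nu)+O(\delta)>0$. The even block of $A$ is $O(\delta)$, and the $E$-block is
$$M(\nu)=(1+\nu)I+\delta gJ+o(\delta).$$
The error term is affine in $\nu$, with both coefficients $o(\delta)$.

Now $\det M(0)=1+o(\delta)$, and the derivative of $\det M$ is close to 2 for $\nu$ near zero. Hence $\det M(\nu_0)=1$ for some $\nu_0=o(\delta)$. At $\nu_0$ we have $(M-I)/\delta\to gJ$. So the eigenvalues of $M(\nu_0)$ are $e^{\pm i\theta}$, with $\theta\ne0$ and $\theta\to0$, and they cross the unit circle transversally as $\nu$ increases. Along a subsequence of any sequence $\beta\to\infty$, the normalized left and right eigenvectors converge to a common unit eigenvector $\zeta_0$ of $J$.

*The bifurcation.* We use the Neimark–Sacker theorem in the following form [13, Chapters 4 and 5]. Suppose that a simple pair $e^{\pm i\theta}$ crosses the unit circle transversally, that $e^{ij\theta}\ne1$ for $j=1,\dots,4$, and that the other eigenvalues lie inside the circle. Let $B$ and $C$ be the second and third derivatives of the map. Let $A\zeta=e^{i\theta}\zeta$ and $A^T\zeta^*=e^{-i\theta}\zeta^*$, with $\langle\zeta^*,\zeta\rangle=1$. If the real part of
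$$e^{-i\theta}\Big\langle\zeta^*,\ C(\zeta,\zeta,\bar\zeta)+2B\big(\zeta,(I-A)^{-1}B(\zeta,\bar\zeta)\big)+B\big(\bar\zeta,(e^{2i\theta}I-A)^{-1}B(\zeta,\zeta)\big)\Big\rangle \tag{10}$$
is negative, then a small asymptotically stable invariant curve appears after the crossing.

To evaluate (10), take $\nu=\nu_0$ and write the centers as $T_0+z/\beta$. In the variable $z$, the map (8) converges with all derivatives, on bounded sets, to
$$z\mapsto\frac23\sum_{i=1}^3\frac{n_i}{b_i}\tanh(b_i\,n_i\cdot z). \tag{11}$$
Indeed, each bisector point has $r_2-\frac12\to\frac12\tanh(b_i\,n_i\cdot z)$. The memberships of the other points change by exponentially small amounts, and the denominators in (8) tend to 1.

The map (11) is odd, so $B\to0$. By the symmetry, $B(\zeta,\bar\zeta)$ and $B(\zeta,\zeta)$ lie in the complexified even subspace. There $A\to0$, so both inverses in (10) are bounded on that subspace. Thus only the cubic term survives, and (10) tends to
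$$-\frac43\sum_ib_i^2\,|n_i\cdot\zeta_0|^4<0 .$$

For every large $\beta$ and $\nu$ slightly above $\nu_0$, we therefore obtain an asymptotically stable invariant curve near $T_0$. It contains no fixed point: $1$ is not an eigenvalue at $\nu_0$, so $T_0$ is the only fixed point nearby. The curve has a compact neighborhood $R_0$, free of fixed points, that is mapped into its own interior.

*Samples.* Place the plane in $\mathbb R^d$. The map (8) is continuous and sends all centers into the plane. So the product $R$ of $R_0$ with a small closed ball in the normal directions is mapped into its own interior and has no fixed point. Both properties survive a uniformly small change of the map. Replace each data point by a narrow smooth bump and normalize. Uniform convergence on samples follows as in Lemma 1. □

Part (b) applies, for instance, to the Laplace kernel $e^{-|v|}$ and to the Student kernel $(1+|v|^2)^{-1}$. We do not know whether every non-Gaussian kernel of this class already fails at $\beta=1$.

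We close with three examples for a single center.

**Example 1.** Take the flat $41\times41$ window, of half-side $20.5$. Let the data be $(8,4)$ counted once and $(24,12)$ counted twice, together with their rotations by multiples of $90^\circ$. The four inner points sum to zero.

The window at $(8,4)$ contains the inner points and the outer points $(24,12)$ and $(-12,24)$. Their mean is $(3,9)$. The window at $(3,9)$ contains the inner points and only the outer point $(-12,24)$. Their mean is $(-4,8)$, which is the starting point rotated by $90^\circ$. The trajectory of the data point $(8,4)$ is therefore
$$(8,4),\ (3,9),\ (-4,8),\ (-9,3),\ (-8,-4),\ (-3,-9),\ (4,-8),\ (9,-3),\ (8,4),\dots$$
No data point lies on the edge of any of these windows, so the cycle survives small changes of the data. All its points are integral, so rounding to pixels does not remove it. □

**Example 2.** Let the weight in (1) be a product $K_1(v')K_2(v'')$ of a radial spatial kernel and a radial range kernel. An elliptical distribution with independent components is Gaussian [12]. So, unless both factors are Gaussian, Theorems 2 and 3 apply in the joint domain, which has dimension 3 for gray levels and 5 for color. This includes the flat window formed by a disc and a range ball. The data they provide are point clouds in the joint domain, and we do not claim that they come from an image. □

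**Example 3.** Truncate a standard Gaussian kernel outside a ball. Theorem 1 applies, and the steps always tend to zero. Now truncate it outside a cube, however large. The result is a product of kernels of bounded support, and by Theorem 4 it can imitate any vector field on suitable data. □
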